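\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[in]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\let\epsilon\varepsilon
\DeclareMathOperator{\DS}{DS}
\DeclareMathOperator{\VCN}{VCN}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Sample completion, infinite label sets, and bootstrap percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

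\begin{document}
\maketitle

\begin{abstract}
We extend the Coregliano--Malliaris characterization of sample completion learning from finite to arbitrary label sets, and
find the optimal fraction of entries to reveal. Learnability is equivalent to finiteness of a $k$-ary Daniely--Shalev-Shwartz
dimension. If this dimension is at most $d$ and $r=(d+1)^k$, then completing a large $m^k$ grid to error $\epsilon$ takes, in
the worst case, a fraction $\Theta\bigl((\epsilon^{r-1}m^{kd})^{-1/(r-2)}\bigr)$ of its entries, for realizable and
adversarial labels alike. In the single case $(k,d)=(2,1)$ our bounds differ by a polylogarithmic factor.
\end{abstract}

When can a matrix or tensor from a known class be approximately recovered from a random fraction of its entries? Coregliano
and Malliaris~\cite{CM25} answered this for entries in a finite set, such as the ratings of the Netflix Prize competition. Many
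completion problems have infinitely many possible entries, and for these their criterion is no longer correct.

This paper gives the correct criterion and determines how many entries must be seen. The second answer comes from a random
process, bootstrap percolation, and it is polynomially larger than the answer for binary labels.

Sections~\ref{sec:informal} and~\ref{sec:tech} give the background and the ideas. The formal text starts in
Section~\ref{sec:defs}.

\section{Informal exposition}\label{sec:informal}

\subsection*{Sample completion with finitely many labels}

An unknown member of a class $\cH$ labels a $k$-dimensional grid of side $m$. Each label is revealed with probability $\rho$,
and the learner must get all but an $\epsilon$ fraction of the grid right. In the adversarial version the labels are
arbitrary and the learner competes with the best member of $\cH$.

For a finite label set, \cite[Theorem~5.1]{CM25} shows that each task is solvable exactly when $\VCN_{k,k}(\cH)<\infty$,
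that is, when $\cH$ does not Natarajan-shatter arbitrarily large grids. Uniform convergence and several packing properties
are also equivalent to this. The proof counts the labelings of a grid, and for fixed $\epsilon$ and $\VCN_{k,k}(\cH)=d$ it works
down to about $\rho=m^{-1/(2(d+1)^{k-1})}$.

For binary labels, that count goes back to Chernikov, Palac\'{\i}n and Takeuchi~\cite{CPT19}, and more is known. The packing
lemma of Chernikov and Towsner~\cite{CT20,CT25} approximates each hypothesis using boundedly many fixed sets and boundedly many
of its own slices. This gives covers of size $\exp(O(m^{k-1}))$, so $\rho=O(1/m)$ suffices for fixed $\epsilon$.

\subsection*{Infinitely many labels and present work}

With infinitely many labels there may be no finite cover. In ordinary PAC learning this difficulty was resolved by Brukhim,
Carmon, Dinur, Moran and Yehudayoff~\cite{BCDMY22}, who showed that the Natarajan dimension must be replaced by the dimension of
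Daniely and Shalev-Shwartz~\cite{DS14}. Pabbaraju~\cite{Pab26}, building on~\cite{HMMS26}, then found the optimal realizable
sample complexity, which has the same form as for binary labels.

For sample completion we find that the first of these facts has an analogue and the second does not. In summary:
\begin{itemize}
\item for every label set, learnability is characterized by a dimension $\DS_{k,k}$ (Theorem~\ref{thm:main});
\item for every $k\geq2$ and $d\geq1$, the worst-case threshold for dimension $d$ is $\rho=m^{-\theta+o(1)}$ with
  $\theta=kd/((d+1)^k-2)$;
\item unless $(k,d)=(2,1)$, we have $\theta<1$, and we determine the threshold up to a constant factor in both $m$ and
  $\epsilon$ (Theorem~\ref{thm:rate}).
\end{itemize}
We claim no new rate for binary labels. Our algorithms are not efficient, and in the non-partite setting we treat only the
adversarial task (Theorem~\ref{thm:nonpart}).

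\section{More technical exposition}\label{sec:tech}

In this section $k=2$. A \emph{pseudo-cube} on a finite set $P$ is a finite non-empty family of labelings of $P$ in which, for
each member $f$ and each $\alpha\in P$, some member differs from $f$ exactly at $\alpha$. The dimension $\DS_{2,2}(\cH)$ is the
largest side of a square grid on which the restriction of $\cH$ contains a pseudo-cube.

\subsection*{Three examples}

The first example is a class to which our theorems apply. The other two, which carry over to every $k\geq2$, show which
clauses of~\cite[Theorem~5.1]{CM25} cannot be extended to infinite label sets.

\begin{enumerate}[label={Example~\Roman*.},wide]
\item The $\NN\times\NN$ matrices of rank at most $d$ over any field have $\DS_{2,2}=d$. They realize every labeling of a
  $d\times d$ grid. In a pseudo-cube on a $(d+1)\times(d+1)$ grid, a member of largest rank would be singular. Choose unit
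  vectors $e_i$ outside its column space and $e_j$ outside its row space. Any change of entry $(i,j)$ raises the rank, a
  contradiction.

\item There are pseudo-cubes of Natarajan dimension $1$ on sets of every size~\cite{BCDMY22}. Place one on each $[n]^2$, extend
  its members to $\NN^2$ by a constant, and use disjoint labels for different $n$. Four hypotheses that Natarajan-shatter two
  points are linked by shared labels, so they would come from one pseudo-cube. Thus $\VCN_{2,2}=1$ while $\DS_{2,2}=\infty$,
  and the class is not learnable.

\item This is a variant of the Cantor class in~\cite{DS14}. Partition $\NN$ into sets $I_m$ of size $m$, one for each even $m$.
  For $A\subseteq I_m^2$ with $|A|=m^2/2$, let $H_A$ have label $*$ on $A$ and label $A$ elsewhere. Any label other than $*$
  identifies the hypothesis, so $\DS_{2,2}=1$ and the class is learnable. Now consider the grid $I_m^2$ with $\rho=1/8$.
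  \begin{itemize}
  \item Packing fails, since infinitely many hypotheses are constant on the grid with distinct values.
  \item Uniform convergence fails. If all labels are $*$, then with high probability some $H_A$ fits every revealed label, yet
    it has error $1/2$.
  \item No adversarial learner can be proper. Label each entry $*$ or $\bot$ by a fair coin, where $\bot$ is a spare label.
    With high probability the best hypothesis has error $1/2+o(1)$, while one chosen from the revealed entries is right on at
    most a fraction $1/8+1/4+o(1)$.
  \end{itemize}
\end{enumerate}

\subsection*{Statement of a simplified main theorem}

\begin{theorem}[Theorem~\ref{thm:rate} for $k=d=2$]
Let $\epsilon\leq1/4$ and let $m$ be large. Every class with $\DS_{2,2}\leq2$ can be completed to error $\epsilon$ from
$O(\epsilon^{-8/7}m^{10/7})$ random entries, and some such class requires $\Omega(\epsilon^{-8/7}m^{10/7})$.
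\end{theorem}

\subsection*{Brief notes on the proofs}

If $\DS_{2,2}\leq2$, then in each $3\times3$ box some entry can be predicted from the other eight. Here is the heuristic
behind the threshold. A random region of density $\epsilon$ has about $\epsilon\rho m^2$ revealed entries, and about
$\epsilon^9\rho^8m^6$ boxes with eight revealed entries. Repeated prediction should take off when the second number exceeds the
first, that is, when $\rho>\epsilon^{-8/7}m^{-4/7}$.

Repeatedly filling in the last entry of a box is a form of the graph bootstrap percolation of Balogh, Bollob\'as and
Morris~\cite{BBM12}. It appears in low-rank completion in~\cite{KT12}. Its threshold was found up to logarithmic factors for
balanced complete bipartite graphs in~\cite{BC19}, and sharply for cliques on at least five vertices by Bartha, Kolesnik,
Kronenberg and Peled~\cite{BKKP25}. From the last paper we take the idea of a second moment count of tree-shaped witnesses of
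logarithmic size.

Two further difficulties arise in the upper bound. First, the target hypothesis decides which entry of each box is
predictable, so the process must succeed for every such choice (Section~\ref{sec:derive}). Second, the learner does not know
this choice. It therefore tries all possible derivations, but only on a few rows and columns, and extends each attempt to the
whole grid by leave-one-out prediction. There are few enough attempts to test them on the revealed entries
(Section~\ref{sec:learner}). This combines learning from slices~\cite{CT25}, one-inclusion prediction~\cite{HLW94}, the union
bound for compression schemes~\cite{LW86}, and the idea of first reducing to a list of candidate labels~\cite{BCDMY22}.

For the lower bound we build a class in which percolation is the only way to deduce a label. To show that the process stalls
we use witness sets and the Aizenman--Lebowitz scale argument as in~\cite{AL88,BBM12}, and a rank function in the style
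of~\cite{Kal85,BBMR12}. Lubetzky and Peled~\cite{LP23} earlier used algebra to control witnesses in a related process.

\section{Definitions}\label{sec:defs}

Throughout, $k\geq2$ and $[m]=\{1,\ldots,m\}$. A subset is \emph{$\rho$-random} if it contains each element independently with
probability $\rho$. The letter $S$ always denotes a $\rho$-random subset of $[m]^k$.

\begin{definition}[Sample completion, after~\cite{CM25}]
Let $\Omega_1,\ldots,\Omega_k,\Lambda$ be non-empty sets and let $\cH$ be a non-empty class of functions
$\prod_i\Omega_i\to\Lambda$.
\begin{enumerate}
\item Put $\cE_m=\prod_i\Omega_i^m$. For $x\in\cE_m$ and $H\in\cH$, define $H_x\in\Lambda^{[m]^k}$ by
  $H_x(\alpha)=H((x_1)_{\alpha_1},\ldots,(x_k)_{\alpha_k})$, and put $\cH_x=\{H_x\mid H\in\cH\}$. We write $\dist$ for
  normalized Hamming distance on $\Lambda^{[m]^k}$.
\item For labels $y\in\Lambda^{[m]^k}$, a \emph{completion algorithm} receives $(x,S,y|_S)$ and returns
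  $\hat y\in\Lambda^{[m]^k}$. It is \emph{proper} if always $\hat y\in\cH_x$. Its \emph{error} is $\dist(\hat y,y)$ and its
  \emph{excess error} is $\dist(\hat y,y)-\min_{f\in\cH_x}\dist(f,y)$.
\item $\cH$ is \emph{sample completion learnable} if some algorithm has the following property. For all
  $\epsilon,\delta,\rho\in(0,1)$, all $m\geq m_0(\epsilon,\delta,\rho)$, all $H\in\cH$ and all finitely supported probability
  measures $\mu_i$ on $\Omega_i$, if $x\sim\bigotimes_i\mu_i^m$ and $y=H_x$, then the error is at most $\epsilon$ with
  probability at least $1-\delta$.
\item $\cH$ is \emph{adversarial sample completion learnable} if instead, for all such $\epsilon,\delta,\rho,m$ and every fixed
  $x$ and $y$, the excess error is at most $\epsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

\begin{remark}
Algorithms in~\cite{CM25} are proper and measurable. Ours are arbitrary functions, which is why we use finitely supported
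measures. This only strengthens the lower bounds. The upper bounds hold for each fixed $x$, so they extend to arbitrary measures
whenever the event of success is measurable.
\end{remark}

\begin{definition}[Dimensions]
A family of functions \emph{DS-shatters} a finite set $P$ if its restriction to $P$ contains a pseudo-cube. Its dimension $\DS$
is the supremum of the sizes of such sets~\cite{DS14}. We let $\DS_{k,k}(\cH)$ be the supremum of all $n$ such that $\cH_x$
DS-shatters $[n]^k$ for some $x\in\cE_n$.
\end{definition}

Subsets of DS-shattered sets are DS-shattered, since the restriction of a pseudo-cube is a pseudo-cube.

\begin{definition}[Boxes]
Given $d\geq1$, put
\[
 t=d+1,\qquad r=t^k,\qquad \theta=\frac{kd}{r-2},\qquad
 \rho_*(m,\epsilon)=\bigl(\epsilon^{r-1}m^{kd}\bigr)^{-1/(r-2)}.
\]
A \emph{vertex} in \emph{part} $i$ is a pair $(i,a)$ with $a\in[m]$. We identify a \emph{cell} $\alpha\in[m]^k$ with its $k$
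vertices $(i,\alpha_i)$. For a set $U$ of vertices, $Q(U)$ is the set of cells contained in $U$. A \emph{box} is a set $Q(U)$
where $U$ has exactly $t$ vertices in each part, so it has $r$ cells. A \emph{line} in direction $i$ consists of the $m$ cells
with given vertices in all parts other than $i$.
\end{definition}

Constants, including those implicit in $O(\cdot)$ and in the phrase ``$m$ is large'', depend only on $k$ and $d$ unless we say
that another parameter is fixed.

\section{Statements of the main theorems}

\begin{theorem}[Fundamental theorem of sample completion, arbitrary labels]\label{thm:main}
For every label set $\Lambda$ and every class $\cH$, the following are equivalent.
\begin{enumerate}
\item $\DS_{k,k}(\cH)<\infty$.
\item $\cH$ is adversarial sample completion learnable.
\item $\cH$ is sample completion learnable by a proper algorithm.
\item $\cH$ is sample completion learnable.
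\end{enumerate}
\end{theorem}

\begin{theorem}[The optimal fraction of revealed entries]\label{thm:rate}
Let $d\geq1$ and $(k,d)\neq(2,1)$. There are $c,C>0$ such that the following hold for all large $m$ and all
$\epsilon\in[m^{-c},1/4]$.
\begin{enumerate}[label=(\alph*)]
\item Every class with $\DS_{k,k}\leq d$ has an algorithm, independent of $\epsilon$ and $\rho$, such that if
  $\rho\geq C\rho_*(m,\epsilon)$, then for all $x$ and $y$ its excess error is at most $\epsilon$ with probability at least
  $1-m^{-c}$.
\item There is a countable class with $\DS_{k,k}\leq d$, depending only on $k$ and $d$, such that if
  $\rho\leq c\rho_*(m,\epsilon)$, then for every algorithm there are $H\in\cH$ and finitely supported $\mu_1,\ldots,\mu_k$ for
  which the error exceeds $\epsilon$ with probability at least $1-m^{-c}$.
\end{enumerate}
If $(k,d)=(2,1)$ and $\epsilon\leq1/4$ is fixed, then (a) holds for $\rho\geq(\ln m)^{10}/m$ and (b) holds for
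$\rho\leq1/(10m)$, both with probability $1-o(1)$.
\end{theorem}

In the \emph{non-partite} setting of~\cite{CM25}, hypotheses are functions $\Omega^k\to\Lambda$. The partization
$\cH^{k\text{-part}}$ is the class on $k$ copies of $\Omega$, with labels in $\Lambda^{k!}$, that records the values of a
hypothesis on all reorderings of its argument. A sample has points $x\in\Omega^m$ and one label in $\Lambda^{k!}$ for each
increasing $k$-tuple in $[m]^k$. Under symmetric erasure each of these labels is revealed independently with probability $\rho$,
and the error is the fraction of them that are wrong.

\begin{theorem}[Non-partite version]\label{thm:nonpart}
A non-partite class with an infinite label set is adversarial sample completion learnable under symmetric erasure if and only
if $\DS_{k,k}(\cH^{k\text{-part}})<\infty$. If this dimension is at most $d$, then Theorem~\ref{thm:rate}(a) holds for $\cH$,
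with different constants.
\end{theorem}

\begin{remark}
The bounded separated losses of~\cite{CM25} lie between two positive multiples of the $0/1$-loss, so items~3 and~4 of
Theorem~\ref{thm:main} may use any of them. For finite $\Lambda$, item~1 is equivalent to $\VCN_{k,k}(\cH)<\infty$. Indeed,
Natarajan-shattered sets are DS-shattered. Conversely, a pseudo-cube on $[n]^k$ has at least $2^{n^k}$ members, whereas finite
$\VCN_{k,k}$-dimension gives $|\cH_x|\leq2^{o(n^k)}$ for $x\in\cE_n$~\cite[Lemma~7.8]{CM25}.
\end{remark}

\section{$\DS_{k,k}$-dimension controls leave-one-out error}

We use two known lemmas, proved in Appendix~\ref{app:lit}, and a calculation, done in Appendix~\ref{app:calc}.

\begin{lemma}[Pabbaraju~\cite{Pab26}, with~\cite{HMMS26,DS14}]\label{lem:loo}
Let $P$ be finite and $\varnothing\neq\cF\subseteq\Lambda^P$. There are maps
$\pred_\alpha\colon\Lambda^{P\setminus\{\alpha\}}\to\Lambda$ such that each $f\in\cF$ satisfies
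$\pred_\alpha(f|_{P\setminus\{\alpha\}})=f(\alpha)$ for all but at most $\DS(\cF)$ elements $\alpha\in P$.
\end{lemma}

\begin{lemma}[essentially Erd\H{o}s~\cite{Erd64}]\label{lem:super}
Let $c_0=1/(2(t!)^k)$. If $Y\subseteq[n]^k$ has density $\sigma$ and $\sigma^r\geq2kt^2/n$, then $Y$ contains at least
$c_0\sigma^rn^{kt}$ boxes.
\end{lemma}

\begin{lemma}\label{lem:calc}
If $(k,d)\neq(2,1)$, then $\theta<1<\theta(t^{k-1}-1)$. Moreover, if $a_1,\ldots,a_k\in[t]$ are not all equal to $t$, then
\[
 \sum_i(a_i-1)\geq\theta\Bigl(\prod_ia_i-1\Bigr),
\]
with equality only when all $a_i=1$.
\end{lemma}

Suppose $\DS_{k,k}(\cH)\leq d$ and fix $x\in\cE_m$. For every non-empty $P\subseteq[m]^k$, let $\pred_{P,\alpha}$ be the maps
that Lemma~\ref{lem:loo} gives for $\cH_x|_P$. A set DS-shattered by $\cH_x$ contains no box. Together with
Lemma~\ref{lem:super}, this gives the following for every $f\in\cH_x$.
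\begin{enumerate}[label=(P\arabic*)]
\item Every box $B$ has a cell $\alpha$ at which $\pred_{B,\alpha}$ predicts $f$ correctly.
\item If $U$ has $n$ vertices in each part and $P\subseteq Q(U)$, then $\pred_{P,\alpha}$ mispredicts $f$ for at most
  $(2kt^2/n)^{1/r}n^k$ cells $\alpha\in P$.
\end{enumerate}

\section{Above the threshold, most cells can be derived}\label{sec:derive}

In this section one cell of every box has been chosen, arbitrarily, as its \emph{head}.

\begin{definition}[Trees and derivations]
The \emph{tree of height $h\geq1$} is the following family of $k$-sets, called \emph{nodes}, on an abstract vertex set with $k$
parts. The \emph{root} $o$ has one vertex in each part and has height $h$. For every node $z$ of height $i\geq1$, add $d$ new
vertices to each part, said to be \emph{born at $z$}. Together with $z$ they span a box $B_z$. Its other $r-1$ cells are the
\emph{children} of $z$, and have height $i-1$. Nodes of height $0$ are \emph{leaves}, and the others are \emph{internal}.

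An \emph{embedding} is a part-preserving injection $\tau$ from the vertices of the tree to those of $[m]^k$. It is a
\emph{derivation} of the cell $\tau(o)$ from a set $E$ if it sends all leaves into $E$ and, for every internal $z$, the cell
$\tau(z)$ is the head of $\tau(B_z)$.
\end{definition}

Distinct nodes are distinct sets, because a child of $z$ contains a vertex born at $z$ and otherwise only vertices of $z$. Let
$L$ be the set of leaves, $s=|L|=(r-1)^h$, and $V$ the set of vertices outside the root. There are $s(r-1)^{-i}$ nodes of height
$i$, and $|V|=\theta(s-1)\leq s$.

\begin{proposition}\label{prop:derive}
Let $(k,d)\neq(2,1)$. There are $c_1>0$, $C_1\geq1$ and, for each large $m$, a height $h$ with $s\leq\ln m$, such that the
following holds. Let $m^{-c_1}\leq\epsilon\leq1$ and $\rho\geq C_1\rho_*(m,\epsilon)$. For every choice of heads and every
$G\subseteq[m]^k$, there is $G_h\subseteq G$ with $|G\setminus G_h|\leq\epsilon m^k$ such that each cell of $G_h$ has a
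derivation of height $h$ from $S\cap G$ with probability at least $1-m^{-c_1}$.

If $(k,d)=(2,1)$, the same holds for $\epsilon=1/\ln m$ and $\rho\geq(\ln m)^{10}/m$, with probability $1-O((\ln m)^{-3})$.
\end{proposition}

We first bound the ways in which two copies of the tree can overlap. For $A\subseteq L$, let $V(A)$ be the set of vertices of
$V$ that lie in a leaf of $A$, and put
\[
 \phi(A)=|V(A)|-\theta|A|.
\]
Join two vertices of $V(A)$ if they share a leaf of $A$, and let $\kappa(A)$ be the number of components of this graph. For
$U\subseteq V$, let $\nu(U)$ count the internal nodes $z$ such that $U$ contains some but not all of the vertices born at $z$.

\begin{lemma}\label{lem:tree}
Let $(k,d)\neq(2,1)$ and $\varnothing\neq A\subseteq L$.
\begin{enumerate}[label=(\roman*)]
\item $\phi(A)\geq-\theta$ and $\nu(V(A))\leq r(\phi(A)+1)$.
\item If $|A|\leq s/2$, then $\phi(A)\geq1/(r-2)$.
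\item $\kappa(A)\leq r(\phi(A)+1)$.
\item At most $e^{O(s)}s^{\kappa(A)}$ injections $\psi\colon V(A)\to V$, extended by the identity on $o$, send every member of
  $A$ to a leaf.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $U=V(A)\cup o$ and let $\ell\geq|A|$ be the number of leaves contained in $U$. For internal $z$, let $b_z$ count the vertices
of $U$ born at $z$, let $n_z$ count the children of $z$ contained in $U$, and put
\[
 \pi_z=b_z-\theta\bigl(n_z-\mathbf 1[z\subseteq U]\bigr).
\]
The sum telescopes:
\begin{equation}\label{eq:telescope}
 \sum_z\pi_z=|V(A)|-\theta(\ell-1)=\phi(A)+\theta-\theta(\ell-|A|).
\end{equation}
Call $z$ \emph{full} if $U$ contains all vertices of $B_z$. Let $a_i$ be the number of vertices of $B_z$ in part $i$ that lie in
$U$. There are three cases.
\begin{itemize}
\item If $z$ is full, then $\pi_z=kd-\theta(r-2)=0$.
\item If $z\subseteq U$ and $z$ is not full, then $\sum(a_i-1)=b_z$ and $\prod a_i=n_z+1$. Lemma~\ref{lem:calc} gives
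  $\pi_z\geq\theta$, with equality only if $b_z=0$.
\item Suppose $z\not\subseteq U$. If $n_z=0$, then $\pi_z=b_z$. Otherwise $\sum(a_i-1)\leq b_z-1$ and $\prod a_i=n_z$, so
  Lemma~\ref{lem:calc} gives $\pi_z\geq1-\theta>0$. Thus $\pi_z\geq0$, with equality only if $b_z=0$.
\end{itemize}
Each $\pi_z$ is a multiple of $1/(r-2)$, and it is positive at every node counted by $\nu(V(A))$. So~\eqref{eq:telescope}
gives (i).

For (ii), since $\phi(A)$ is also a multiple of $1/(r-2)$, it suffices to show that $\phi(A)\leq0$ forces $|A|>s/2$. If all
internal nodes are full, then $\ell=s$ and~\eqref{eq:telescope} gives $|A|\geq s-1$. Otherwise take a non-full internal $z$ of
greatest height. It is contained in $U$, so $\pi_z\geq\theta$. By~\eqref{eq:telescope} we get $\pi_z=\theta$, $b_z=0$,
$\ell=|A|$, and $\pi_{z'}=0$ for all $z'\neq z$. If $z$ were the root, none of its children would be contained in $U$, and
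repeated use of the third case would give $V(A)=\varnothing$, which is false. So $z$ is not the root. Every other internal node
contained in $U$ is full, so $U$ contains every leaf not descended from $z$. Hence $|A|\geq s-s/(r-1)>s/2$.

For (iii), partition $A$ according to the components. The function $\phi$ is additive over this partition, and at most one class
has more than $s/2$ leaves. Thus $\phi(A)\geq(\kappa(A)-1)/(r-2)-\theta\geq\kappa(A)/(r-2)-1$.

For (iv), a vertex $u$ born at a node of height $i$ lies in at most $t^{(k-1)i}$ leaves. So it shares a leaf with at most
$D(u)=kt^{(k-1)i}$ vertices, itself included. Since $t^{k-1}<r-1$,
\[
 \sum_{u\in V}D(u)\ln D(u)\leq kds\sum_{i\geq1}\frac{kt^{(k-1)i}\ln(kt^{(k-1)i})}{(r-1)^i}=O(s).
\]
Fix a rooted spanning forest of the graph on $V(A)$. Send each of its roots to a uniformly random vertex of $V$. Send every other
vertex to a uniformly random vertex of $V$ that shares a leaf with the image of its parent. Each $\psi$ in (iv) is produced with
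probability at least $s^{-\kappa(A)}\prod_uD(\psi(u))^{-D(u)}$. Now $a^b\leq a^ab^b$ for $a,b\geq1$, and $\psi$ is injective, so
this is at least $s^{-\kappa(A)}e^{-O(s)}$. These probabilities sum to at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:derive}]
For now let $h$ be any height with $s\leq\ln m$, so that $2^h\leq\ln m$. We take $c_1$ small and $m$ large.

\emph{Layers.} Put $\gamma_i=c_0(\epsilon2^{-i})^{r-1}$ and $G_0=G$. For $1\leq i\leq h$, let $G_i$ consist of the cells that are
heads of at least $\gamma_im^{kd}$ boxes contained in $G_{i-1}$. If $G_{i-1}\setminus G_i$ has density $\sigma$, then counting by
heads shows that it contains at most $\sigma\gamma_im^{kt}$ boxes. Since $(\epsilon2^{-i})^r\geq2kt^2/m$,
Lemma~\ref{lem:super} forces $\sigma\leq\epsilon2^{-i}$. Hence $|G\setminus G_h|\leq\epsilon m^k$.

\emph{A random map.} Fix $\alpha\in G_h$. Define $\tau$ one node at a time from the root down, starting with $\tau(o)=\alpha$.
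If $z$ has height $i\geq1$, then $\tau(z)\in G_i$. Choose uniformly a box in $G_{i-1}$ with head $\tau(z)$, and send the vertices
born at $z$ to its remaining vertices, in a fixed order within each part.

Put $w_i=2^{i(r-1)}/c_0$. Given the earlier choices, $a\geq1$ specified vertices born at $z$ take specified values with
probability at most
\begin{equation}\label{eq:node}
 \frac{m^{kd-a}}{\gamma_im^{kd}}=w_i\,\epsilon^{-(r-1)}m^{-a}.
\end{equation}
In particular, $\tau$ fails to be injective with probability at most $(s+k)^2w_h\epsilon^{-r}/m\leq m^{-1/2}$.

\emph{The second moment.} Define a function of $S$ by
\[
 X=\rho^{-s}\,\PP_\tau[\tau\text{ is injective and }\tau(L)\subseteq S].
\]
If $X>0$, then $\alpha$ has a derivation from $S\cap G$. We have $\EE X\geq1-m^{-1/2}$ and
$\PP[X>0]\geq(\EE X)^2/\EE X^2$. Expand $X^2$ over two independent maps $\tau,\tau'$, and group the terms by
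$A=\{z\in L\mid\tau'(z)\in\tau(L)\}$. This gives
\begin{equation}\label{eq:second}
 \EE X^2\leq1+\max_{\tau'}\sum_{\varnothing\neq A\subseteq L}
 \rho^{-|A|}\,\PP_\tau[\tau\text{ is injective and }\tau'(A)\subseteq\tau(L)],
\end{equation}
where $\tau'$ ranges over embeddings with $\tau'(o)=\alpha$. On the event in~\eqref{eq:second}, the map $\psi=\tau^{-1}\tau'$ is
an injection $V(A)\to V$ that sends $A$ into $L$. Once $\psi$ is given, the values of $\tau$ on $V(\psi(A))$ are prescribed.

\emph{The case $(k,d)\neq(2,1)$.} Put $\bar m=m\epsilon^{(r-1)/(kd)}$, so that $\rho_*(m,\epsilon)=\bar m^{-\theta}$ and
$\sqrt m\leq\bar m\leq m$. The bound~\eqref{eq:node} equals $w_i\bar m^{-a}$ when $a=kd$, and is at most
$w_i\epsilon^{-r}\bar m^{-a}$ otherwise. The product of the factors $w_i$ over all internal nodes is $e^{O(s)}$. So $\tau$ takes
prescribed values on a set $U\subseteq V$ with probability at most $e^{O(s)}\epsilon^{-r\nu(U)}\bar m^{-|U|}$.

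Write $\phi=\phi(A)=\phi(\psi(A))$ and $\eta=1/(4r)$. We may assume $(s\epsilon^{-r})^r\leq\bar m^\eta$. By
Lemma~\ref{lem:tree}(i), (iii) and (iv), there is $K=K(k,d)\geq1$ such that the term of $A$ in~\eqref{eq:second} is at most
\begin{equation}\label{eq:term}
 K^s(s\epsilon^{-r})^{r(\phi+1)}C_1^{-|A|}\bar m^{-\phi}\leq K^sC_1^{-|A|}\bar m^{\eta-(1-\eta)\phi}.
\end{equation}
Now choose $h$ maximal with $(2K)^s\leq m^{1/(8r)}$, and put $C_1=(2K)^{32r^2}$. Then $s\leq\ln m$, and maximality gives
$C_1^{s/2}\geq m^2$. If $|A|\leq s/2$, then $\phi\geq1/r$, and~\eqref{eq:term} is at most
$K^s\bar m^{-1/(2r)}\leq K^sm^{-1/(4r)}$. If $|A|>s/2$, then $\phi\geq-1$, and~\eqref{eq:term} is at most $K^s/m$. There are
fewer than $2^s$ terms, so $\EE X^2\leq1+m^{-1/(8r)}$. Therefore $\PP[X>0]\geq1-3m^{-1/(8r)}\geq1-m^{-c_1}$.

\emph{The case $(k,d)=(2,1)$.} Choose $h$ maximal with $s=3^h\leq\ln m$. The leaves form a path between the two root vertices.
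So $|V(A)|\geq|A|$ for $A\neq L$, and $|V(L)|=s-1$. There are at most $s^{|V(A)|}$ maps $\psi$, and $w_h\leq8s^2$.
By~\eqref{eq:node}, the probability in~\eqref{eq:second} is at most $q^{|V(A)|}$, where $q=8(\ln m)^6/m$. Since
$q/\rho\leq8(\ln m)^{-4}$ and $s>(\ln m)/3$,
\[
 \EE X^2\leq(1+q/\rho)^s+q^{-1}(q/\rho)^s=1+O((\ln m)^{-3}).\qedhere
\]
\end{proof}

\section{Finite $\DS_{k,k}$-dimension implies adversarial learnability}\label{sec:learner}

To cover the non-partite setting at the same time, we let a set $\Delta\subseteq[m]^k$ be announced in advance. Labels are
revealed only on $S\cap\Delta$, and errors are measured by
$\dist_\Delta(f,y)=m^{-k}|\{\alpha\in\Delta\mid f(\alpha)\neq y(\alpha)\}|$. The partite case is $\Delta=[m]^k$.

\begin{proposition}\label{prop:upper}
Theorem~\ref{thm:rate}(a), including its version for $(k,d)=(2,1)$, holds for every $\Delta$.
\end{proposition}

\begin{proof}
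Fix $x$ and $y$, and take $h$ from Proposition~\ref{prop:derive}. Assume first that $(k,d)\neq(2,1)$, and put
\[
 n=\lceil m^{(1-\theta)/2}\rceil,\qquad \xi=m^{-(1-\theta)/8},\qquad C=4C_1.
\]

\emph{The algorithm.} Let $\tau$ be an embedding with $\tau(L)\subseteq\Delta$. Label the images of the leaves by $y$. Working
upwards, label each $\tau(z)$ by applying $\pred_{\tau(B_z),\tau(z)}$ to the labels of the images of its children. Call the
label obtained at the root the \emph{value} of $\tau$.

A \emph{certificate} consists of a set $R$ with $n-1$ vertices in each part, a set $J$ of cells each of which has a vertex in
$R$, and for each $\beta\in J$ an embedding $\tau_\beta$ with $\tau_\beta(o)=\beta$ and $\tau_\beta(L)\subseteq\Delta$. It
defines a \emph{candidate} $f\in\Lambda^{[m]^k}$ as follows. Cells with a vertex in $R$ get a fixed default label. For any other
cell $\alpha$, put
\[
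 P=\bigl(J\cap Q(R\cup\alpha)\bigr)\cup\{\alpha\},
\]
and obtain $f(\alpha)$ by applying $\pred_{P,\alpha}$ to the values of the $\tau_\beta$ with $\beta\in P\setminus\{\alpha\}$.

The certificate is \emph{available} if $\tau_\beta(L)\subseteq S$ for all $\beta\in J$, as happens for instance when $J$ is
empty. Its candidate can then be computed from the revealed labels. Among the candidates of available certificates, the
algorithm returns one with the fewest disagreements with $y$ on $S\cap\Delta$.

\emph{All candidates are tested accurately.} At most $knm^{k-1}$ cells have a vertex in $R$. So the number of certificates,
available or not, is at most
\[
 m^{kn}(1+m^s)^{knm^{k-1}}=\exp\bigl(O(nm^{k-1}(\ln m)^2)\bigr).
\]
Their candidates depend on $x$ and $y$ but not on $S$. For one candidate $f$, Bernstein's inequality shows that the number of
disagreements on $S\cap\Delta$ differs from $\rho m^k\dist_\Delta(f,y)$ by more than $\xi\rho m^k$ with probability at most
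$2\exp(-\xi^2\rho m^k/3)$. Since $\rho\geq m^{-\theta}$, we have $\xi^2\rho m^k\geq m^{k-1+3(1-\theta)/4}$. By the union bound,
with probability at least $1-e^{-m}$ no candidate has such a deviation, and then
\begin{equation}\label{eq:erm}
 \dist_\Delta(\hat y,y)\leq\dist_\Delta(f,y)+2\xi
\end{equation}
for the candidate $f$ of every available certificate.

\emph{A good certificate is available.} Let $f_*\in\cH_x$ minimize $\dist_\Delta(f_*,y)$, and put
$G=\{\alpha\in\Delta\mid f_*(\alpha)=y(\alpha)\}$. By (P1), choose as head of each box a cell at which $f_*$ is predicted
correctly. By induction on the height, any derivation of a cell $\beta$ from $G$ has value $f_*(\beta)$.

Let $G'$ be the set of cells of $G$ that have a derivation of height $h$ from $S\cap G$. As
$\rho\geq C_1\rho_*(m,\epsilon/2)$, Proposition~\ref{prop:derive} and Markov's inequality give
\[
 |G\setminus G'|\leq(\epsilon/2+m^{-c_1/2})m^k
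\]
with probability at least $1-m^{-c_1/2}$. Fix such an $S$. For each $R$, let $J$ consist of the cells of $G'$ with a vertex in
$R$, and let the $\tau_\beta$ be derivations from $S\cap G$. This certificate is available. Call its candidate $f_R$.

Choose uniformly a set $U$ with $n$ vertices in each part, then choose $\alpha\in Q(U)$ uniformly, and put $R=U\setminus\alpha$.
If $\alpha\in G'$, then the set $P$ used for $f_R(\alpha)$ is $G'\cap Q(U)$, which depends only on $U$, and the labels supplied
to $\pred_{P,\alpha}$ are those of $f_*$. So (P2) gives
\[
 \PP_{U,\alpha}[\alpha\in G'\text{ and }f_R(\alpha)\neq f_*(\alpha)]\leq(2kt^2/n)^{1/r}.
\]
Given $R$, the cell $\alpha$ is uniform among those with no vertex in $R$. Hence some $f_R$ agrees with $y$ on all but
$\bigl((2kt^2/n)^{1/r}+kn/m\bigr)m^k$ cells of $G'$. By~\eqref{eq:erm}, the excess error is at most
\[
 \epsilon/2+m^{-c_1/2}+(2kt^2/n)^{1/r}+kn/m+2\xi.
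\]
This is at most $\epsilon$ if $\epsilon\geq m^{-c}$, with $c$ small and $m$ large.

If $(k,d)=(2,1)$, take $n=\lceil\ln m\rceil$ and $\xi=1/\ln m$. There are $\exp(O(m(\ln m)^3))$ certificates and
$\xi^2\rho m^2\geq m(\ln m)^8$, so the union bound still applies. The last part of Proposition~\ref{prop:derive} gives
$|G\setminus G'|\leq2m^2/\ln m$ with probability $1-o(1)$. The excess error is then $O((\ln m)^{-1/4})$.
\end{proof}

\section{Below the threshold, the closure is small}

Let $G\subseteq[m]^k$. A set $T\subseteq G$ is \emph{$G$-closed} if no box contained in $G$ has exactly one cell outside $T$.
Starting from $S\cap G$ and repeatedly adding such cells, we reach the least $G$-closed set containing $S\cap G$. Denote it by
$\cl_G(S)$.

\begin{proposition}\label{prop:closure}
Let $(k,d)\neq(2,1)$. There is $c_2>0$ such that the following holds for large $m$. Let $m^{-c_2}\leq p\leq1$ and
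$\rho\leq c_2\rho_*(m,p)$, and let $G$ be $p$-random and independent of $S$. Then each cell lies in $\cl_G(S)$ with probability
at most $m^{-\theta/2}$.
\end{proposition}

Give each cell $\alpha$ a real vector, with one coordinate for each line and each $j\in\{0,\ldots,d-1\}$. This coordinate is
$\alpha_i^j$ if the line has direction $i$ and contains $\alpha$, and is $0$ if the line misses $\alpha$. Let $\rk(Y)$ be the
rank of the vectors of the cells in $Y$. We need two facts.
\begin{enumerate}[label=(R\arabic*)]
\item The support of a linear relation meets each line in no cells or in more than $d$ cells. This follows from the Vandermonde
  determinant.
\item Every box $A_1\times\cdots\times A_k$ is the support of a linear relation. Indeed, as $|A_i|=d+1$, there is a nowhere zero
  $u_i\colon A_i\to\mathbb R$ with $\sum_au_i(a)a^j=0$ for $0\leq j<d$. Use the coefficients $\prod_iu_i(\alpha_i)$.
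\end{enumerate}

A \emph{step} from a vertex set $U$ is a pair $(B,Y)$ of the following kind. The box $B$ meets $Q(U)$ and has $a\geq1$ vertices
outside $U$, called \emph{new}; note that $a\leq kd$. Writing $U'$ for $U$ together with the new vertices, we require
\[
 B\setminus Q(U)\subseteq Y\subseteq Q(U')\setminus Q(U).
\]
The \emph{gain} of the step is $g=\rk(Y\cup Q(U))-\rk(Q(U))$. The step is \emph{plain} if $a=kd$ and $Y=B\setminus Q(U)$. In
that case $|Y|=r-1$.

\begin{lemma}\label{lem:step}
Let $(k,d)\neq(2,1)$. A plain step has $g\geq r-2$, and any other step has $\theta g>a$. In every step, $Y$ is covered by at
most $kdg$ lines.
\end{lemma}

\begin{proof}
Say that $Y'\subseteq Y$ can be \emph{peeled} if it can be emptied by repeating this operation: choose a line that misses $Q(U)$
and contains at most $d$ remaining cells of $Y'$, and delete those cells. By (R1), a relation supported on $Y'\cup Q(U)$ then
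vanishes on $Y'$, so $g\geq|Y'|$. A line misses $Q(U)$ whenever one of its $k-1$ fixed vertices is new.

The \emph{slice} of a new vertex consists of the $t^{k-1}$ cells of $B$ that contain it. When peeling a subset of $B$, a slice
with one absent cell can be emptied, by repeatedly using lines of the slice through absent cells.

If all new vertices lie in one part, their slices are disjoint. Omitting one cell from each gives $g\geq a(t^{k-1}-1)$, and so
$\theta g>a$ by Lemma~\ref{lem:calc}.

Otherwise, since slices from different parts intersect, $B\setminus Q(U)$ can be peeled after omitting one cell. Let
$a_1,\ldots,a_k$ be the side lengths of $B\cap Q(U)$. Then $g\geq r-1-\prod a_i$, and Lemma~\ref{lem:calc} gives
\[
 \theta g\geq kd-\theta\Bigl(\prod a_i-1\Bigr)\geq kd-\sum(a_i-1)=a.
\]
The inequality is strict unless all $a_i=1$, in which case $a=kd$ and $g\geq r-2$.

Suppose next that $a=kd$ and $Y$ has a cell $\zeta\notin B$. We show $g\geq r-1$, so that $\theta g>a$. The cell $\zeta$ has a new
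vertex and, in another part, a vertex outside $B$. If $k\geq3$, the line through $\zeta$ in a third direction misses $B$ and
$Q(U)$. So we can peel $\zeta$ first and continue as before. If $k=2$, then $d\geq2$, and by symmetry $\zeta$ lies in a new row
and in a column outside $B$. From $(B\setminus Q(U))\cup\{\zeta\}$ omit one cell in a different new row. Peel that row, then the
new columns, and then the remaining new rows, each of which has at most $2\leq d$ cells left.

Finally, fix a new vertex $u$ and a direction other than its part. Cells of $Y$ that contain $u$ and lie on distinct lines in
this direction can be peeled. So at most $g$ lines cover the cells of $Y$ that contain $u$. Every cell of $Y$ contains a new
vertex, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
\emph{Witnesses.} Fix an order in which $\cl_G(S)$ is built. For $\alpha\in S\cap G$, put $W_\alpha=\{\alpha\}$. If $\alpha$ is
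added using a box $B$, put $W_\alpha=\{\alpha\}\cup\bigcup_{\beta\in B\setminus\{\alpha\}}W_\beta$. By induction,
$W_\alpha\subseteq G$, and each of its other cells is joined to $\alpha$ by a chain of boxes in $W_\alpha$, consecutive ones
sharing a cell. By (R2) and induction, $W_\alpha\cap S$ spans $W_\alpha$, so $|W_\alpha\cap S|\geq\rk(W_\alpha)$.

Let $v_\alpha$ be the number of vertices used by $W_\alpha$. When $\alpha$ is added using $B$, each vertex of $\alpha$ lies in
another cell of $B$, so
\begin{equation}\label{eq:scale}
 v_\alpha\leq r\max_{\beta\in B\setminus\{\alpha\}}v_\beta.
\end{equation}

\emph{Explorations.} An \emph{exploration} from a cell $\alpha$ keeps a vertex set $U$ and a list $W$ of cells with a pointer.
Initially $U=\alpha$ and $W=(\alpha)$. A \emph{move} advances the pointer by some $i\geq0$, chooses a step $(B,Y)$ from $U$ with
$B$ containing the cell at the pointer, appends $Y$ to $W$ in lexicographic order, and replaces $U$ by $U'$. The \emph{weight} of
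the move is $2^{-i}(4p)^{|Y|}\rho^g$.

An exploration with gains $g_1,\ldots,g_l$ \emph{occurs} if its final list satisfies $W\subseteq G$ and
$|W\cap S|\geq1+\sum g_j$. This has probability at most $(2p)^{|W|}\rho^{1+\sum g_j}$. The pointer advances by at most $|W|$ in
total, so this is at most $4\rho$ times the product of the weights.

Every witness $W_\alpha$ is the final list of an exploration that occurs and ends with $|U|=v_\alpha$. To see this, maintain
$W=W_\alpha\cap Q(U)$. While $W\neq W_\alpha$, the chains show that some cell of $W$ lies in a box $B\subseteq W_\alpha$ not
contained in $Q(U)$. Point to the first such cell, and use $B$ and $Y=W_\alpha\cap(Q(U')\setminus Q(U))$. Cells passed over never
qualify again, so the pointer does not move back. By submodularity of rank, $\rk(W_\alpha)\geq1+\sum g_j$.

\emph{The total weight of a move.} Since $a\leq kd$, Lemma~\ref{lem:step} gives $\eta=\eta(k,d)\in(0,\theta/3)$ such that
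$a\leq(\theta-3\eta)g$ in every step that is not plain. Take $c_2\leq\eta/2$, so that $\rho\leq m^{-\theta+\eta}$.

Consider the moves from a given state that keep $|U'|\leq v$. Those with a plain step have total weight at most
\[
 2m^{kd}(4p)^{r-1}\rho^{r-2}\leq2\cdot4^{r-1}c_2.
\]
For the others, fix $i$, $a$ and $g\geq1$. There are at most $v^{kd}(km)^a$ choices of $B$. By Lemma~\ref{lem:step}, there are at
most $(kv^k2^v)^{kdg}$ choices of $Y$, and $|Y|\leq kdgv$. Summing over $i$, their total weight is at most $K^{gv}m^a\rho^g$ for
some $K=K(k,d)\geq2$. Set $v=\eta\log_Km$. Then this weight is at most $m^{-\eta g}$, and its sum over $a$ and $g$ is
$O(m^{-\eta})$. So for large $m$ the total weight of all these moves is at most $\lambda=4^rc_2$.

Take $\lambda\leq1/2$. The probability that some exploration from a given cell, with at least $l$ moves and at most $v$ vertices,
occurs is then at most $8\rho\lambda^l$.

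\emph{Conclusion.} Suppose $\alpha\in\cl_G(S)$. The case $v_\alpha\leq v$ has probability at most $8\rho$. If $v_\alpha>v$, let
$\beta$ be the first cell added with $v_\beta>v/r$. By~\eqref{eq:scale}, $v_\beta\leq v$. Its exploration has at least
$(v/r-k)/(kd)\geq v/(2rkd)$ moves. As $\eta$ and $K$ do not depend on $c_2$, we can choose $c_2$ so small that
$\lambda^{v/(2rkd)}\leq m^{-k-1}$. A union bound over $\beta$ gives
\[
 \PP[\alpha\in\cl_G(S)]\leq8\rho+8/m\leq m^{-\theta/2}.\qedhere
\]
\end{proof}

\section{Lower bounds for sample completion}

\begin{proposition}\label{prop:lower}
Theorem~\ref{thm:rate}(b) holds, including its version for $(k,d)=(2,1)$.
\end{proposition}

\begin{proof}
\emph{The class.} Let $M\geq1$ and $G\subseteq[M]^k$. For each family $b=(b_T)$ of elements of $[M]$, indexed by the $G$-closed
sets, put
\[
 H_{M,G,b}(\alpha)=
 \begin{cases}
  (b_T\mid T\text{ is $G$-closed and }\alpha\notin T),&\alpha\in G,\\
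  *,&\alpha\notin G.
 \end{cases}
\]
Let every $\Omega_i$ be the disjoint union of copies $I_{M,G}$ of $[M]$, one for each pair $(M,G)$. View $H_{M,G,b}$ as a
function on $I_{M,G}^k$ and extend it by $*$. These functions form a countable class $\cH$.

A box that is not contained in the copy of some $G$ has a cell whose label is always $*$, so it is not DS-shattered. Now let
$\alpha\in B\subseteq G$. Every $G$-closed set that misses $\alpha$ misses another cell of $B$. So the labels on
$B\setminus\{\alpha\}$ determine the label of $\alpha$. This remains true when we include the hypotheses of other copies, since
they alone use $*$ on $B$ and are constant there. A grid with repeated points is never DS-shattered, so $\DS_{k,k}(\cH)\leq d$.

\emph{A random instance.} Suppose $(k,d)\neq(2,1)$, and put $M=m^3$ and $p=4\epsilon$. Let $G\subseteq[M]^k$ be $p$-random, let
$b$ be uniform, and let each $\mu_i$ be uniform on $I_{M,G}$. With probability at least $1-k/m$, the sampled indices are distinct
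within each part. Condition on such indices and identify the sampled grid with $[m]^k$. The trace $G'$ of $G$ on it is
$p$-random.

Put $T=\cl_{G'}(S)$ and $Z=G'\setminus T$. A box with all but one cell in the sampled grid lies entirely in it, so $T$ is also
$G$-closed. For small $c$, Proposition~\ref{prop:closure} applies, because $\rho_*(m,\epsilon)\leq8\rho_*(m,p)$. By Markov's and
Chernoff's inequalities, with probability $1-O(m^{-\theta/4})$ we have
\[
 |T|\leq m^{k-\theta/4}\leq\epsilon m^k\qquad\text{and}\qquad|G'|>3\epsilon m^k.
\]
Then $|Z|>2\epsilon m^k$.

No revealed label involves $b_T$, while every label in $Z$ does. Condition on $G$, $S$ and all coordinates of $b$ other than
$b_T$. The output of the algorithm is now fixed, and it is right on more than half of $Z$ for at most one of the $M$ values of
$b_T$. So the error exceeds $\epsilon$ with probability $1-O(m^{-\theta/4})$. By averaging, the same holds for some fixed $G$ and
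$b$.

If $(k,d)=(2,1)$, take $p=1$. With probability $1-o(1)$ we have $|S|\leq m/4$. The set $T$ stays within the rows that meet $S$,
so $|Z|\geq3m^2/4$, and the previous paragraph gives error at least $3/8$.
\end{proof}

\begin{proposition}\label{prop:necessary}
If $\DS_{k,k}(\cH)=\infty$, then $\cH$ is not sample completion learnable.
\end{proposition}

\begin{proof}
Given $m$, take $M\geq5km^2$ and $z\in\cE_M$ such that $\cH_z$ contains a pseudo-cube. The entries of each $z_i$ are distinct.
Let $\mu_i$ be uniform on them, and let the target be a uniformly random member of the pseudo-cube. Given all other labels of
$[M]^k$, any one label is uniform on at least two values.

With probability at least $4/5$ the sample has no repetition within a part. In that case each erased cell is mispredicted with
probability at least $1/2$. For $\rho=1/2$, the expected error is therefore at least $1/5$. So for some target the error exceeds
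$1/10$ with probability at least $1/9$.
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Combine Proposition~\ref{prop:upper}, for $\Delta=[m]^k$, with Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $1\Rightarrow2$, apply Theorem~\ref{thm:rate}(a) with $d=\max\{2,\DS_{k,k}(\cH)\}$, noting that $\rho_*(m,\epsilon)\to0$ as
$m\to\infty$.

For $2\Rightarrow3$, condition on $x$ and replace the output by a nearest member of $\cH_x$. When $y\in\cH_x$, this at most
doubles the error.

The implication $3\Rightarrow4$ is immediate, and $4\Rightarrow1$ is Proposition~\ref{prop:necessary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonpart}]
For the upper bound, apply Proposition~\ref{prop:upper} to $\cH^{k\text{-part}}$ and $(x,\ldots,x)$, with $\Delta$ the set of
increasing tuples and with accuracy $\epsilon/k^k$. This suffices because $|\Delta|\geq(m/k)^k$.

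Suppose the dimension is infinite. For any $n$, concatenate $k$ tuples witnessing $\DS_{k,k}\geq n$ into a sample with $m=kn$.
The increasing tuples with one index in each of the $k$ blocks form a fraction $\sigma\geq\sigma_0=k!/k^k$ of $\Delta$. Label
them by a uniformly random member of the pseudo-cube. Label the other tuples independently and uniformly from $q\geq8/\sigma_0$
labels, and let $\rho=\sigma_0/8$.

Some hypothesis has error at most $1-\sigma$, while every algorithm has expected error at least
\[
 (1-\rho)\bigl(\sigma/2+(1-\sigma)(1-1/q)\bigr)\geq1-\sigma+\sigma_0/4.
\]
So for some labeling the excess error exceeds $\sigma_0/8$ with probability at least $\sigma_0/8$.
\end{proof}

\appendix

\section{Included proofs from the literature}\label{app:lit}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Put $D=\DS(\cF)$ and let $\cG\subseteq\cF$ be finite. If $I\subseteq P$ and $|I|>D$, then every real function on $\cG|_I$ is a sum
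of functions that each ignore one coordinate. Otherwise some non-zero function would be orthogonal to all of these. It would sum
to zero on every fiber of every map that forgets one coordinate, so its support would be a pseudo-cube on $I$.

Applying this repeatedly, $\mathbb R^{\cG}$ has a basis of functions that each depend on at most $D$ coordinates. At most
$\bigl|\cG|_{P\setminus\{\alpha\}}\bigr|$ basis elements ignore $\alpha$. Hence
\[
 \sum_{\alpha\in P}\bigl|\cG|_{P\setminus\{\alpha\}}\bigr|\geq(|P|-D)|\cG|.
\]
Join each $f\in\cF$ to the $|P|$ pairs $(\alpha,f|_{P\setminus\{\alpha\}})$. The inequality is Hall's condition for $|P|-D$ copies
of each $f$. The marriage theorem holds for arbitrary families of finite sets~\cite{Hal48}, so we can assign to each $f$ exactly
$|P|-D$ of its pairs, using no pair twice. Put $\pred_\alpha(u)=f(\alpha)$ if $(\alpha,u)$ is assigned to $f$, and define the
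remaining values arbitrarily.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
Draw $t$ vertices from each of the first $j$ parts and one from each other part, uniformly and independently. Let $p_j$ be the
probability that all cells they span lie in $Y$. Then $p_0=\sigma$. Conditioning on the draws outside part $j$ and applying
Jensen's inequality gives $p_j\geq p_{j-1}^t$, so $p_k\geq\sigma^r$. A vertex is repeated with probability at most
$kt^2/n\leq\sigma^r/2$, and each box arises from $(t!)^k$ of the $n^{kt}$ outcomes.
\end{proof}

\section{Calculations}\label{app:calc}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
We have $r-2\geq kd+\binom k2d^2-1>kd$, so $\theta<1$. Next we need $kd(t^{k-1}-1)>r-2$. For $k=2$ the difference of the two
sides is $(d-1)^2>0$. For $k\geq3$ the left side is at least $3\cdot\frac t2\cdot\frac34t^{k-1}>r$.

For the last assertion, suppose that not all $a_i$ equal $1$, and consider the ratio $(\prod a_i-1)/\sum(a_i-1)$. Put
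$P=\prod_{i\geq2}a_i$ and $b=\sum_{i\geq2}(a_i-1)$. Since $Pb\geq P-1$, the ratio is at most $P$. Raising $a_1$ by one adds $P$ to
the numerator and $1$ to the denominator. So the ratio is non-decreasing in $a_1$, and by symmetry in every $a_i$. It is
therefore at most its value at $(t-1,t,\ldots,t)$, namely
\[
 \frac{(r-2)-(t^{k-1}-1)}{kd-1}<\frac{kd/\theta-1/\theta}{kd-1}=\frac1\theta.\qedhere
\]
\end{proof}

\end{document}
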